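# Minimax calibration to randomly chosen benchmarks under non-ignorable non-response

Claude

*Autonomous unpublished manuscript*

## Abstract

Survey weights are usually justified by assuming that response is unrelated to the outcome within cells of the weighting variables. Few pollsters expect this to hold. In this paper we ask what weighting can achieve without it. Response may depend on any trait, measured or not, provided that the unknown inverse propensity weights have design effect at most $\kappa$. In exchange, we suppose that the $d$ questions with known population values are drawn at random from the questionnaire, and we measure error on average over questions. In this model we find the minimax bias exactly. For $k$-way tables, with $d=mk$ and unlimited respondents, the minimax chi-squared error is
$$(\kappa-1)\frac{m^m}{(m+1)^{m+1}}.$$
One set of non-negative weights attains this value, so no outcome model improves on it in the worst case. With $n$ respondents and $k\le d$, the minimax squared error has order $\min\{1,\ k\log\kappa/d+\kappa/n\}$, whatever the number of cells. When inverse propensities are bounded, a form of multilevel calibration attains the term $k\log\kappa/d$ at all orders at once, with a larger sampling term. Exact raking and full post-stratification both miss the optimal rate, even with unlimited respondents.

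## 1 Introduction

Reviews of the 2016 U.S. election found that many state polls had not adjusted for education, which predicted both who responded and how they voted (Kennedy et al., 2018). One remedy is to adjust for more variables and for their interactions. Ben-Michael, Feller and Hartman (2021) make this practical with multilevel calibration, which balances low-order interactions tightly and high-order interactions loosely. Their guarantees, like most in the field, require outcomes to be missing at random within cells. They note that this is not expected to hold exactly, and hope that fine enough cells make it nearly true.

An important question is therefore whether weighting on more variables reduces bias when missing at random is false, and by how much. For one outcome fixed in advance there is no general guarantee, since response might depend on that outcome alone. But survey weights are built once and applied to a whole questionnaire, and they are judged in practice by their average error over many questions (Mercer, Lau and Kennedy, 2018). We show that this average can be controlled without ignorability, provided that the benchmarks are a random draw from the questionnaire.

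We have three sets of results. First, we propose *sequential calibration with bias correction*. For $k$-way tables with $k$ dividing $d$, its worst-case large-sample error is exactly the smallest possible. This holds for every $\kappa$ under chi-squared error, and for $\kappa\le2$ under squared error. The competitors include all outcome models, even those given the full joint distribution of the benchmarks. The least favorable case is a single omitted trait, as in 2016. Richer dependence among the questions cannot make the problem harder.

Second, we determine the finite-sample minimax squared error up to universal constants. The bias term grows only logarithmically with the design effect, and the number of cells does not enter. We then give multilevel weights that handle tables of all orders at once and allow the benchmarks to be drawn with unknown, unequal probabilities.

Third, we show that exact raking and full post-stratification are not rate optimal in this model. Approximate balance is usually presented as a concession to limited sample size. Here it is useful even with unlimited respondents.

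Our approach builds on two lines of work: models in which observed covariates are a random subset of the relevant ones (Altonji, Elder and Taber, 2005), and worst-case bounds for online linear prediction (Cesa-Bianchi, Long and Warmuth, 1996; Kivinen and Warmuth, 1997). Section 2.2 says what we take from each.

Section 2 gives the setup. Section 3 develops sequential calibration and the exact minimax risk. Section 4 treats finite-sample rates and multilevel calibration. Section 5 compares with raking and post-stratification, and Section 6 discusses limitations. All proofs are in the appendix.

### 1.1 Benchmarking an opt-in panel

Consider an opt-in panel that fields a long list of yes/no questions. A high-quality reference survey has room for only $d$ of them, and the analyst chooses these by lottery. Suppose that both surveys are large and that the true inverse propensity weights have design effect $1.2$.

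Without weighting, every question can be off by 22 percentage points. Theorem 2 shows that the smallest root mean square error that can be guaranteed, over questions and over the lottery, is
$$\frac12\left\{0.2\,\frac{d^d}{(d+1)^{d+1}}\right\}^{1/2}.$$
This is 3.0 points for $d=20$ and 1.4 points for $d=100$. These guarantees hold for any length of questionnaire, and whatever leads people to join the panel.

## 2 Background and setup

### 2.1 Notation and estimands

The population is a distribution $P$ on a finite set of unit types $\omega$. The questionnaire is a finite set of categorical questions, and $X_j(\omega)$ is the answer to question $j$. We place no restriction on the number of questions, their numbers of levels, or their dependence.

A unit of type $\omega$ responds with unknown probability $\pi(\omega)$. The respondents $\omega_1,\dots,\omega_n$ are independent draws from $Q(\omega)=\pi(\omega)P(\omega)/E_P[\pi]$, and they answer every question. The true inverse propensity weight is $w=E_P[\pi]/\pi$.

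**Assumption 1 (Overlap).** We have $\pi>0$ and $E_Q[w^2]=E_P[\pi]\,E_P[1/\pi]\le\kappa$.

This is our only condition on response. In particular, $\pi$ may depend directly on the outcomes.

Let $\nu$ be a known distribution on questions, such as the uniform one. A random *$k$-way table* $T$ consists of $k$ independent draws from $\nu$. Write $D_T(\omega)$ for the indicator vector of the cell of $T$ that contains $\omega$. Our estimand is the vector of population shares $P_T=E_P[D_T]$, and we define $Q_T$ in the same way. The case $k=1$ gives toplines and the case $k=2$ gives crosstabs.

**Assumption 2 (Random benchmarks).** The benchmarks $B_1,\dots,B_d$ are independent draws from $\nu$, independent of the respondents and of $T$. The analyst observes the joint population distribution of their answers.

Let $\mathcal W$ be the set of non-negative weights $\gamma\in\mathbb R^n$ with average one. For $\gamma\in\mathcal W$, define
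$$\hat P_T(\gamma)=\frac1n\sum_i\gamma_iD_T(\omega_i),\qquad L_T(\gamma)=\|\hat P_T(\gamma)-P_T\|_2^2,\qquad L_k(\gamma)=E_T[L_T(\gamma)].$$
For a yes/no question, $L_T$ is twice the squared error of the estimated share. We measure the dispersion of the weights by
$$\mathrm{deff}(\gamma)=\frac1n\sum_i\gamma_i^2\qquad\text{and}\qquad \mathrm{KL}(\gamma)=\frac1n\sum_i\gamma_i\log\gamma_i .$$
Jensen's inequality gives $0\le \mathrm{KL}(\gamma)\le\log\mathrm{deff}(\gamma)$.

A *procedure* is any rule that estimates $P_T$ from $\nu$, $T$, the respondents' answers, and the benchmarks with their joint population table. This includes outcome models fitted separately for each $T$. The minimax risk is
$$\mathcal R_n(d,k,\kappa)=\inf_{\text{procedures}}\ \sup\ E\|\hat P_T-P_T\|_2^2,$$
where the supremum is over all questionnaires, $\nu$, $P$ and $\pi$ satisfying Assumptions 1 and 2.

To isolate bias, we also consider *unlimited respondents*, meaning that the joint distribution of the answers under $Q$ is known. In that setting, $\mathcal R^\chi(d,k,\kappa)$ denotes the minimax risk for the chi-squared error
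$$\sum_{s:\,Q_T(s)>0}\frac{\{\hat P_T(s)-P_T(s)\}^2}{Q_T(s)}.$$

### 2.2 Review: Weighting and non-ignorable response

Raking multiplies the respondent distribution by one factor per benchmark, chosen to match each margin (Deming and Stephan, 1940). Post-stratification matches the joint table of the benchmarks. Soft and multilevel calibration match some constraints only approximately (Guggemos and Tillé, 2010; Ben-Michael et al., 2021).

Without missing at random, a small correlation between response and outcome can dominate sampling error (Meng, 2018). Existing approaches include calibration under a parametric response model (Kott and Chang, 2010), sensitivity analysis (Hartman and Huang, 2024), and worst-case margins of error (Dominitz and Manski, 2024). These concern given outcomes and given weighting variables.

Several papers instead exploit a symmetry between what is observed and what is not. Altonji et al. (2005) treat observed covariates as a random subset of an outcome's determinants, and Assumption 2 is a design-based version of their idea. Jeong and Rothenhäusler (2022) treat the distribution shift as random, whereas our response mechanism is fixed and arbitrary. Closest in method is Chen (2023), who analyzes synthetic control with random treatment timing as online regression.

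Finally, the sequential step in Section 3 is the update of Kaczmarz (1937), also known as least mean squares. Averaging its iterates over $m$ observations gives the classical risk factor $1/(m+1)$ (Cesa-Bianchi et al., 1996; Hassibi, Sayed and Kailath, 1996). The order of our upper bounds therefore comes from known online learning arguments, once the survey problem is put in this form. Those arguments leave a gap of nearly a factor $e$ to the lower bound. The correction that closes the gap, and its analysis in Lemmas 1 and 2, are new to our knowledge.

## 3 Sequential calibration: the exact minimax bias

Fix $1\le k\le d$ and let $m=\lfloor d/k\rfloor$. Group the benchmarks into $m$ consecutive blocks of size $k$, giving independent tables $T_1,\dots,T_m$. For real $x>0$, define
$$c_x=\max_{0\le\tau\le1}\tau(1-\tau)^x=\frac{x^x}{(x+1)^{x+1}},$$
so that $c_x\sim1/(ex)$ as $x\to\infty$.

### 3.1 Sequential calibration with bias correction

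Write the weights as $1+v$. The adjustment $v$ lies in the space $\mathcal H$ of vectors in $\mathbb R^n$ that sum to zero, with inner product $\langle v,v'\rangle=n^{-1}\sum_iv_iv_i'$. Set
$$\Phi_Tv=\frac{\sqrt2}{n}\sum_iv_iD_T(\omega_i),\qquad b_T=\sqrt2\,\{P_T-\hat P_T(1)\},\qquad\Sigma=E_T[\Phi_T^*\Phi_T].$$
Then $2L_T(1+v)=\|\Phi_Tv-b_T\|_2^2$.

The operator $\Sigma$ has eigenvalues in $[0,1]$ and can be computed from the respondents alone. It is the doubly centered version of the matrix with entries $2a_{ii'}^k/n$, where $a_{ii'}$ is the $\nu$-share of questions on which respondents $i$ and $i'$ agree. We write $\|v\|_\Sigma^2=\langle v,\Sigma v\rangle$.

We construct the weights in three steps.

**Calibrate one table at a time.** Starting from $v_0=0$, let
$$v_t=v_{t-1}+\Phi_{T_t}^*(b_{T_t}-\Phi_{T_t}v_{t-1}),\qquad t=1,\dots,m.\tag{1}$$
This adds to each weight twice the current shortfall of that respondent's cell, and then re-centers.

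**Correct for the tables that were not drawn.** If every question were benchmarked, we would solve the normal equations $\Sigma v=E_T[\Phi_T^*b_T]$. Each step of (1) gives an unbiased estimate of the right-hand side,
$$y_t=\Sigma v_{t-1}+(v_t-v_{t-1}).\tag{2}$$
This is a prediction plus a residual, as in model-assisted estimation, with questions in the role of sampled units.

**Combine the corrections.** Let $p=1/(m+1)$ and $q=1-p$. For $\sigma\in[0,1]$, define $G_0(\sigma)=1$ and
$$G_\ell(\sigma)=(1-\sigma)^2G_{\ell-1}(\sigma)+(\sigma-p)q^{\ell-1},\qquad \ell=1,\dots,m.\tag{3}$$
Lemma 1 shows that these functions are positive. Set
$$N(\sigma)=\sqrt{G_m(\sigma)}+\sigma\sum_{\ell=0}^{m-1}\sqrt{G_\ell(\sigma)},\qquad h_t(\sigma)=\frac{\sqrt{G_{m-t}(\sigma)}}{N(\sigma)},\qquad\tilde v=\sum_{t=1}^mh_t(\Sigma)\,y_t.\tag{4}$$
The final weights $\hat\gamma^{\rm seq}$ minimize $\|\gamma-1-\tilde v\|_\Sigma$ over $\gamma\in\mathcal W$. They do not depend on $\kappa$ or on which $k$-way table is the target.

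### 3.2 Estimation error

Our first result compares these weights with all other weights, including those chosen with knowledge of every population table. It assumes nothing about how the respondents were recruited.

**Theorem 1.** Fix any population and any $n$ respondents, and let Assumption 2 hold. For every $\gamma\in\mathcal W$,
$$\big\{E\,L_k(\hat\gamma^{\rm seq})\big\}^{1/2}\le\Big\{\frac{c_m}{2}\big(\mathrm{deff}(\gamma)-1\big)\Big\}^{1/2}+(1+\sqrt5)\,L_k(\gamma)^{1/2},$$
where the expectation is over the benchmarks.

Thus, if some weights with a moderate design effect would repair the sample, random benchmarks suffice to find weights with small average error. Under Assumption 1, the unknown inverse propensity weights provide such a comparison. The resulting constant cannot be improved.

**Theorem 2.** Let $1\le k\le d$, $m=\lfloor d/k\rfloor$ and $\kappa\ge1$.

(a) With unlimited respondents,
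$$(\kappa-1)\,c_{d/k}\le\mathcal R^\chi(d,k,\kappa)\le(\kappa-1)\,c_m.$$

(b) For every $n$,
$$\mathcal R_n(d,k,\kappa)^{1/2}\le\Big\{\frac{\kappa-1}{2}\,c_m\Big\}^{1/2}+7\Big(\frac\kappa n\Big)^{1/2}.$$
If $\kappa\le2$, then also $\mathcal R_n(d,k,\kappa)\ge\frac{\kappa-1}{2}\,c_{d/k}$.

Each upper bound is attained by one set of non-negative weights. In particular, if $d=mk$, then $\mathcal R^\chi=(\kappa-1)c_m$ for all $\kappa$, and $\mathcal R_n\to(\kappa-1)c_m/2$ as $n\to\infty$ for $\kappa\le2$.

Part (b) uses $\hat\gamma^{\rm seq}$. Part (a) uses the same construction with the cells rescaled to match the chi-squared error.

The constant has a simple interpretation. Suppose that one trait drives response and that a share $\tau$ of tables reveal it. The trait is missed by all $m$ benchmark tables and appears in the target with probability $\tau(1-\tau)^m$, which is at most $c_m$. A general questionnaire has many correlated traits, and adjusting for one can create bias in another. Theorem 2 says that, with the right weights, this never costs more than the single omitted trait.

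## 4 Multilevel calibration: large design effects and all orders

### 4.1 The finite-sample minimax rate

For squared error, the linear dependence of the bias on $\kappa$ is sharp when $\kappa\le2$. For large $\kappa$, penalizing the entropy of the weights does much better.

**Theorem 3.** There is a universal constant $c>0$ such that, for all $n\ge1$, $1\le k\le d$ and $\kappa\ge1$,
$$c\,\min\Big\{1,\ \frac{k\log\kappa}{d}+\frac\kappa n\Big\}\le\mathcal R_n(d,k,\kappa)\le\min\Big\{2,\ \frac{2k\log\kappa}{d}+\frac{8\kappa}{n}\Big\}.$$
The upper bound is attained by one set of non-negative weights.

The term $\kappa/n$ is ordinary sampling variance, and the term $k\log\kappa/d$ is the price of non-ignorable response. Once $n$ exceeds $\kappa d/(k\log\kappa)$, further respondents improve the minimax risk by at most a constant factor. Further benchmarks continue to help.

### 4.2 One set of weights for every order

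The weights above are tailored to one order $k$, and they require the benchmarks to be drawn from $\nu$. In practice, analysts report tables of several orders, and some questions are much more likely to be benchmarked than others. We now relax both restrictions.

**Assumption 3 (Overlap for questions).** Assumption 2 holds, except that the benchmarks are drawn from an unknown distribution $\nu'$. For some $0<\rho\le1$, it satisfies $\nu'(j)\ge\rho\,\nu(j)$ for every question $j$.

The distribution $\nu'$ may depend on $P$ and $\pi$. For example, it may favor exactly those questions that are least biased.

Fix a largest order $K\le d$. For a set $S$ of questions, define the multilevel imbalance
$$\Delta_S(\gamma)=\max_{T\subseteq S,\ 1\le|T|\le K}\frac{L_T(\gamma)}{|T|},$$
with $\Delta_\emptyset=0$. As in Ben-Michael et al. (2021), this tolerates more imbalance in tables of higher order. Let $S_t=\{B_1,\dots,B_t\}$, and set
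$$\gamma^S=\operatorname*{argmin}_{\gamma\in\mathcal W}\big\{\mathrm{KL}(\gamma)+(d+1)\Delta_S(\gamma)\big\},\qquad\hat\gamma^{\rm ml}=\frac1{d+1}\sum_{t=0}^d\gamma^{S_t}.\tag{5}$$
Each problem in (5) is convex. The weights use only the benchmark questions, and they do not depend on $\nu$, $\rho$ or $\kappa$.

**Theorem 4.** Let Assumptions 1 and 3 hold, and suppose that $w\le\Gamma$. Then, for every $k\le K$,
$$E\,L_k(\hat\gamma^{\rm ml})\le\frac{4k}{\rho}\left\{\frac{\log\kappa}{d+1}+\frac{20\,\Gamma\log(66d)}{n}\right\}.$$
Conversely, if $k\le\rho d$, then for every $n$ the worst-case risk of any procedure under Assumptions 1 and 3 is at least $\frac1{64}\min\{1,\ k\log\kappa/(\rho d)\}$.

The bias term therefore has the optimal order in $k$, $d$, $\kappa$ and $\rho$. We do not claim that the sampling term in Theorem 4 is optimal.

## 5 Comparison to raking and post-stratification

We next show that interactions are needed to estimate crosstabs, and that enforcing balance exactly can do harm.

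**Proposition 1.** Suppose that there are unlimited respondents and that $\kappa=2$.

(a) Let $k\ge2$. Any procedure that uses only benchmark tables of order below $k$ has worst-case squared error for $k$-way tables bounded away from zero, uniformly in $d$.

(b) For every odd $M\ge3$, there is a population with $M$ yes/no questions, satisfying Assumption 1, in which raking on any $M-1$ questions misestimates the remaining share by more than $1/12$.

(c) For all large $M$, the same holds for post-stratification, with an error of more than $1/100$.

(d) There is a constant $c>0$ such that, under Assumption 2 with $k=1$ and for infinitely many $d$, raking and post-stratification each have worst-case squared error at least $c\log d/d$.

In the examples for (b) and (c), the unweighted error tends to zero as $M$ grows, so the adjustment itself creates the bias. Comparing (d) with Theorem 2, both methods miss the minimax risk by an unbounded factor.

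## 6 Discussion

Weighting can be justified without missing at random if the benchmarks are chosen at random and accuracy is averaged over the questionnaire. In that model we have found the minimax bias exactly and the finite-sample risk up to constants. Several limitations remain.

First, the guarantees are averages over questions. They do not protect a particular outcome, such as vote choice, which could be the least favorable question of Section 3.2.

Second, Assumption 2 can be enforced by design, but census benchmarks were not chosen by lottery. Assumption 3 is weaker, yet it says nothing about kinds of questions that could never be benchmarked.

Third, we have treated the benchmark tables as exact. If they come from an independent random sample of $n'$ population members, we can apply Theorem 1 with that sample's empirical distribution in place of $P$. By the triangle inequality, this adds at most $(2+\sqrt5)/\sqrt{n'}$ to the upper bound in Theorem 2(b).

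Finally, we have not found the exact constant when $k$ does not divide $d$, or for squared error when $\kappa>2$. Our results also concern the worst case, and we have not evaluated the weights on survey data.

## A Proofs and derivations

**Lemma 1.** For $\sigma\in[0,1]$ and $0\le\ell\le m$, we have $0<G_\ell(\sigma)\le q^\ell$ and $N(\sigma)^2\ge\sigma/p$.

*Proof of Lemma 1.* The bound $G_\ell\le q^\ell$ follows by induction, because $(1-\sigma)^2+\sigma-p=q-\sigma(1-\sigma)\le q$. Positivity is immediate from (3) when $\sigma\ge p$, and Case 1 below gives it when $\sigma<p$.

Set
$$\theta=\frac{1-\sigma}{q},\qquad\epsilon=\frac\sigma p-1=m(1-\theta),\qquad g_\ell=q^{-2\ell}G_\ell(\sigma).$$
Then $g_0=1$, and (3) becomes $g_\ell=\theta^2g_{\ell-1}+(1-\theta)q^{-\ell}$. Solving this recursion gives
$$g_\ell-1=(1-\theta)\sum_{j=1}^\ell\theta^{2(\ell-j)}(q^{-j}-1-\theta).\tag{6}$$
Note also that $q^{-j}=(1+1/m)^j\le e^{j/m}$.

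When the $g_\ell$ are positive, put $s_\ell=\sqrt{g_\ell}+\theta\sqrt{g_{\ell-1}}$. Telescoping and then using (3),
$$N(\sigma)-1=\sum_{\ell=1}^m\Big\{\sqrt{G_\ell}-(1-\sigma)\sqrt{G_{\ell-1}}\Big\}=\frac\epsilon m\sum_{\ell=1}^m\frac1{s_\ell}.$$
We compare this with $\sqrt{\sigma/p}-1=\epsilon/(1+\sqrt{1+\epsilon})$. It suffices to show that $s_\ell\ge1+\sqrt{1+\epsilon}$ when $\epsilon\le0$, and that $s_\ell\le1+\sqrt{1+\epsilon}$ when $\epsilon>0$.

*Case 1: $\epsilon\le0$.* Induction on $j$ gives $q^{-j}\le1+j/m+j(j-1)/m^2$ for $j\le m$. Hence
$$\sum_{j=1}^mq^{-j}\le2m-\frac{(m-1)(m-2)}{6m}\le2m.$$
Since $q^{-j}$ increases in $j$, it follows that $\sum_{j\le\ell}(2-q^{-j})\ge0$ for every $\ell\le m$. Here $\theta\ge1$, so (6) gives
$$g_\ell-1\ge(\theta-1)\sum_{j=1}^\ell\theta^{2(\ell-j)}(2-q^{-j})\ge0.$$
The last step is Chebyshev's sum inequality, as both factors are non-increasing in $j$. Thus $g_\ell\ge1$ and $s_\ell\ge2\ge1+\sqrt{1+\epsilon}$.

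*Case 2: $\epsilon\ge1$.* Now $0\le\theta<1$, and $g_\ell$ is a convex combination of $g_{\ell-1}$ and $q^{-\ell}/(1+\theta)$. By induction $g_\ell\le e/(1+\theta)$. Therefore $s_\ell\le\sqrt{2e}<1+\sqrt2\le1+\sqrt{1+\epsilon}$.

*Case 3: $0<\epsilon<1$.* We claim that $m^{-1}\sum_{j\le m}(q^{-j}-2)_+\le0.4$. For $m=1$ the sum is zero. For $m\ge2$, only the indices $j>2m/3$ can contribute, because $e^{2/3}<2$. There are $\lceil m/3\rceil\le m/2$ of these, and each contributes at most $e-2$. This proves the claim.

Since $q^{-j}-1-\theta=q^{-j}-2+\epsilon/m$, equation (6) now gives $g_\ell\le1+0.4\epsilon+\epsilon/m$. Therefore
$$s_\ell\le\Big(2-\frac\epsilon m\Big)\Big(1+0.2\epsilon+\frac\epsilon{2m}\Big)\le2+0.4\epsilon\le1+\sqrt{1+\epsilon}.\qquad\square$$

**Lemma 2.** Let $\mathcal H$ be any finite-dimensional Hilbert space, and let $T,T_1,\dots,T_m$ be independent and identically distributed indices with finitely many values. Let each $\Phi_T$ be a linear map of norm at most one from $\mathcal H$ to a Euclidean space, and let $b_T$ be any vector in that space. Define $\Sigma=E[\Phi_T^*\Phi_T]$, and define $\tilde v$ by (1)–(4). Then, for every $v\in\mathcal H$,
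$$\big(E\|\tilde v-v\|_\Sigma^2\big)^{1/2}\le\sqrt{c_m}\,\|v\|+\sqrt5\,\eta,\qquad\text{where }\eta^2=E\|b_T-\Phi_Tv\|_2^2.$$

*Proof of Lemma 2.* For a non-negative function $f$ on $[0,1]$, write $\|x\|_f^2=\langle x,f(\Sigma)x\rangle$. Let $\bar h=\sum_th_t$, so that $1-\sigma\bar h=\sqrt{G_m}/N$. Lemma 1 gives
$$0\le\sigma\bar h\le1,\qquad\sigma h_t^2\le p\,G_{m-t}\le p,\qquad\sigma(1-\sigma\bar h)^2\le p\,G_m.\tag{7}$$
The output $\tilde v$ is linear in the inputs $b_T$. Write $b_T=\Phi_Tv+e_T$. By Minkowski's inequality, we may treat the two parts separately.

*Input $\Phi_Tv$.* Let $A_t=\Phi_{T_t}^*\Phi_{T_t}$, $r_t=v-v_t$ and $\xi_t=(A_t-\Sigma)r_{t-1}$. The $\xi_t$ are martingale differences, and
$$y_t=\Sigma v+\xi_t,\qquad r_t=(I-\Sigma)r_{t-1}-\xi_t.$$
Orthogonality of the $\xi_t$ and (7) give
$$E\|\tilde v-v\|_\Sigma^2\le p\,\|v\|_{G_m}^2+p\sum_{t=1}^mE\|\xi_t\|_{G_{m-t}}^2.\tag{8}$$
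Since $A_t^2\preceq A_t$, we also have $E\|\xi_t\|^2\le E\|r_{t-1}\|_{\sigma(1-\sigma)}^2$.

Define $W_\ell=q^\ell-G_\ell\ge0$. Then $W_0=0$, and (3) gives
$$W_{\ell+1}=(1-\sigma)^2W_\ell+\sigma(1-\sigma)q^\ell.$$
Taking $\ell=m-t$,
$$E\|r_t\|_{W_\ell}^2+E\|\xi_t\|_{G_\ell}^2=E\|r_{t-1}\|_{(1-\sigma)^2W_\ell}^2+q^\ell E\|\xi_t\|^2\le E\|r_{t-1}\|_{W_{\ell+1}}^2.$$
Summing over $t$ yields $\sum_tE\|\xi_t\|_{G_{m-t}}^2\le\|v\|_{W_m}^2$. Because $G_m+W_m=q^m$, the right side of (8) is at most $pq^m\|v\|^2=c_m\|v\|^2$.

*Input $e_T$.* Now let $v_t$, $y_t$ and $\tilde v$ denote the quantities computed from this input, and put $z_t=e_{T_t}-\Phi_{T_t}v_{t-1}$. As in Hassibi et al. (1996),
$$\|v_t\|^2\le\|v_{t-1}\|^2+2\langle\Phi_{T_t}v_{t-1},z_t\rangle+\|z_t\|_2^2=\|v_{t-1}\|^2+\|e_{T_t}\|_2^2-\|\Phi_{T_t}v_{t-1}\|_2^2.$$
Hence $\sum_tE\|\Phi_{T_t}v_{t-1}\|_2^2\le m\eta^2$, and so $\sum_tE\|z_t\|_2^2\le4m\eta^2$.

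Given the past, $y_t=\Phi_{T_t}^*z_t+\Sigma v_{t-1}$ has mean $\bar y=E[\Phi_T^*e_T]$. Thus the $y_t-\bar y$ are martingale differences, and $E\|y_t-\bar y\|^2\le E\|z_t\|_2^2$. For $x=\bar h(\Sigma)\bar y$, (7) and the Cauchy–Schwarz inequality give
$$\|x\|_\Sigma^2\le\langle\bar y,x\rangle=E\langle e_T,\Phi_Tx\rangle\le\eta\|x\|_\Sigma,$$
so $\|x\|_\Sigma\le\eta$. Using (7) once more, $E\|\tilde v\|_\Sigma^2\le\eta^2+4mp\,\eta^2\le5\eta^2$. $\square$

**Lemma 3.** Let $T$ be any table, and write $\|v\|_1=n^{-1}\sum_i|v_i|$.

(a) If $\sum_iv_i=0$, then $\|n^{-1}\sum_iv_iD_T(\omega_i)\|_2^2\le\frac12\|v\|_1^2$. In particular, the maps $\Phi_T$ of Section 3.1 have norm at most one.

(b) If $\Psi$ is convex and $\gamma$ minimizes $\mathrm{KL}+\Psi$ over $\mathcal W$, then for all $\gamma'\in\mathcal W$,
$$(\mathrm{KL}+\Psi)(\gamma')\ge(\mathrm{KL}+\Psi)(\gamma)+\|\hat P_T(\gamma')-\hat P_T(\gamma)\|_2^2.$$

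*Proof of Lemma 3.* The entries of the vector in (a) sum to zero, so its positive and negative parts each have total mass at most $\|v\|_1/2$. This gives the inequality, and the norm bound follows from $\|v\|_1\le\|v\|$.

By Pinsker's inequality, $\mathrm{KL}$ is 1-strongly convex on $\mathcal W$ for $\|\cdot\|_1$. The objective at $\gamma'$ therefore exceeds its minimum by at least $\frac12\|\gamma'-\gamma\|_1^2$. Part (b) now follows from (a). $\square$

**Lemma 4.** Let Assumption 1 hold. Write $w_i=w(\omega_i)$, let $\bar w$ be their average, and set
$$\gamma_i^\circ=1+\frac{w_i-\bar w}{\max(1,\bar w)}.$$
Then $\gamma^\circ\in\mathcal W$, and for every fixed table $T$,
$$E\,\mathrm{deff}(\gamma^\circ)\le\kappa,\qquad E\,\mathrm{KL}(\gamma^\circ)\le\log\kappa,\qquad E\,L_T(\gamma^\circ)\le4\kappa/n.$$
If $w\le\Gamma$, then also $\Pr\{L_T(\gamma^\circ)>20\Gamma t/n\}\le4e^{-t}$ for all $t>0$.

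*Proof of Lemma 4.* If $\bar w\ge1$ then $\gamma_i^\circ=w_i/\bar w$, and otherwise $\gamma_i^\circ=w_i+1-\bar w$. In both cases $\gamma^\circ\in\mathcal W$ and $n^{-1}\sum_i|\gamma_i^\circ-w_i|=|\bar w-1|$.

Next, $\mathrm{deff}(\gamma^\circ)-1\le n^{-1}\sum_i(w_i-\bar w)^2$, which has mean at most $\kappa-1$. The bound on $\mathrm{KL}$ follows by Jensen's inequality. Moreover,
$$L_T(\gamma^\circ)^{1/2}\le\Big\|\frac1n\sum_i\{w_iD_T(\omega_i)-P_T\}\Big\|_2+|\bar w-1|.\tag{9}$$
Both terms are norms of averages of independent mean-zero variables with second moment at most $\kappa$. This gives the bound $4\kappa/n$.

For the tail we use Bernstein's inequality in Hilbert space, a consequence of Pinelis (1994, Theorem 3.4). It states that if $\zeta_1,\dots,\zeta_n$ are independent and mean zero, with $\|\zeta_i\|\le b$ and $E\|\zeta_i\|^2\le s^2$, then their average satisfies
$$\Pr(\|\bar\zeta\|\ge x)\le2\exp\Big\{-\frac{nx^2}{2(s^2+bx)}\Big\}.$$
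Apply this to both terms of (9), with $b=2\Gamma$ and $s^2=\Gamma$. For $x\le\sqrt2$,
$$\Pr\{L_T(\gamma^\circ)^{1/2}>x\}\le4\exp\Big\{-\frac{nx^2}{8\Gamma(1+x)}\Big\}\le4\exp\Big(-\frac{nx^2}{20\Gamma}\Big).$$
For larger $x$ the probability is zero, because $L_T\le2$ on $\mathcal W$. $\square$

*Proof of Theorem 1.* Apply Lemma 2 with $v=\gamma-1$, which Lemma 3(a) permits. Then $\|v\|^2=\mathrm{deff}(\gamma)-1$ and $\eta^2=2L_k(\gamma)$. Projection onto the convex set $\mathcal W$ does not increase the distance to $\gamma$ in the seminorm $\|\cdot\|_\Sigma$. Hence
$$\{2L_k(\hat\gamma^{\rm seq})\}^{1/2}\le\|\hat\gamma^{\rm seq}-\gamma\|_\Sigma+\eta\le\|\tilde v-v\|_\Sigma+\eta.$$
Take root mean squares over the benchmarks and divide by $\sqrt2$. $\square$

In the lower bounds below, we specify $P$ and $Q$ with a common support. Any such pair arises from a propensity $\pi$ proportional to $Q/P$. A *constant question* is one that everyone answers in the same way.

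*Proof of Theorem 2.* The upper bound in (b) follows from Theorem 1 with $\gamma=\gamma^\circ$, Minkowski's inequality and Lemma 4, since $2(1+\sqrt5)<7$.

For the upper bound in (a), identify unit types with their answer profiles. This replaces $w$ by a conditional expectation, and so preserves Assumption 1. Let $\mathcal H$ be the mean-zero subspace of $L^2(Q)$. For each cell $s$ of $T$ with $Q_T(s)>0$, set
$$(\Phi_Tv)(s)=\frac{E_Q[v\,\mathbf 1_s]}{\sqrt{Q_T(s)}},\qquad b_T(s)=\frac{P_T(s)-Q_T(s)}{\sqrt{Q_T(s)}}.$$
Then $\|\Phi_T\|\le1$ by Cauchy–Schwarz, and $b_T=\Phi_T(w-1)$. The chi-squared error of a weight function $\gamma$, averaged over $T$, is $\|\gamma-w\|_\Sigma^2$. Apply Lemma 2 with $v=w-1$ and $\eta=0$, and project $1+\tilde v$ onto the non-negative functions with mean one. This gives the bound $(\kappa-1)c_m$.

For both lower bounds, use a constant question and one question that reports a trait $U$. Choose the $\nu$-mass of the latter so that a random $k$-way table contains it with probability $\tau=k/(d+k)$. Let $\mathcal E$ be the event that $T$ contains this question and that it is not a benchmark. Then
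$$\Pr(\mathcal E)=\tau(1-\tau)^{d/k}=c_{d/k}.$$
We hold $Q$ fixed and place a prior on $P$. On $\mathcal E$ the data carry no information about $P$, so the best estimate of $P_T$ is its prior mean.

For (a), let $U$ be uniform on $J>\kappa$ levels under $Q$. Let $P=(1-a)Q+a\delta_u$, where the level $u$ is uniformly random and $a^2=(\kappa-1)/(J-1)<1$. The design effect is $\kappa$, and the prior mean of $P$ is $Q$. The Bayes chi-squared error on $\mathcal E$ is therefore $\kappa-1$.

For (b), let $U=\pm1$ be uniform under $Q$. Let $E_P[U]=\pm a$ with a uniformly random sign, where $a<1$ and $a^2\le\kappa-1$. The design effect is $1+a^2$, and the Bayes squared error on $\mathcal E$ is $a^2/2$. When $\kappa\le2$, we may take $a^2$ arbitrarily close to $\kappa-1$. $\square$

**Lemma 5.** Under Assumptions 1 and 3 with $k\le\rho d$, every procedure has worst-case risk at least $\frac1{64}\min\{1,\ k\log\kappa/(\rho d)\}$. Under Assumptions 1 and 2, every procedure has worst-case risk at least $\frac1{512}\min\{1,\kappa/n\}$.

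*Proof of Lemma 5.* For the first bound, let
$$x=\frac k{\rho d},\qquad M=\lfloor1/x\rfloor,\qquad a^2=\min\Big\{\frac12,\frac{\log\kappa}M\Big\}.$$
Take questions $U_1,\dots,U_M\in\{\pm1\}$, each with $\nu$-mass $\sigma=1/(2\rho d)$ and $\nu'$-mass $\rho\sigma$. Put the remaining mass on a constant question. Under $Q$ the $U_j$ are independent and uniform. Under $P$ they are independent with means $a\varepsilon_j$, where the $\varepsilon_j$ are independent random signs. The design effect is $(1+a^2)^M\le\kappa$.

Let $\mathcal E$ be the event that $T$ has exactly one non-constant entry and that this question is not a benchmark. Since $kM\sigma\le1/2$,
$$\Pr(\mathcal E)=kM\sigma(1-M\sigma)^{k-1}(1-\rho\sigma)^d\ge\frac{kM\sigma}4.\tag{10}$$
On $\mathcal E$ the relevant sign is independent of the data, so the Bayes error is at least $a^2/2$. The risk is thus at least $Mxa^2/16$. The first bound follows because $Mx\ge1/2$.

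For the second bound, use the same kind of questionnaire with $\rho=1$, $M=d$ and $\sigma=1/(2kd)$. Then (10) still holds, and $\Pr(\mathcal E)\ge1/8$. Let $a^2=\frac14\min\{1,\kappa/n\}$.

In one half of the population the $U_j$ are independent with means $a\varepsilon_j$. In the other half they all equal one. Response depends only on the half, and the first half has $Q$-probability $1/(2\kappa)$. The design effect is at most $\kappa/2+1/2\le\kappa$.

Condition on $T$, on the benchmarks, and on all signs except the one relevant on $\mathcal E$. Changing that sign leaves the benchmark table unchanged and moves $P_T$ by squared distance $a^2/2$. The Kullback–Leibler divergence between the two laws of the sample is
$$\frac n{2\kappa}\,a\log\frac{1+a}{1-a}\le\frac{2na^2}{\kappa}\le\frac12,$$
so their total variation distance is at most $1/2$. By Le Cam's two-point argument, the average error is at least $\frac14\cdot\frac{a^2}2\cdot\frac12=a^2/16$. Multiplying by $\Pr(\mathcal E)$ gives the second bound. $\square$

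*Proof of Theorem 3.* The lower bound is Lemma 5 with $\rho=1$.

The upper bound uses a standard entropy argument from online learning; compare Kivinen and Warmuth (1997). Condition on the respondents, and let $T_{m+1}$ be one more independent table. Let $\gamma_t$ minimize $\mathrm{KL}+\sum_{s\le t}L_{T_s}$ over $\mathcal W$, and call the minimum $F_t$, so that $F_0=0$. By Lemma 3(b),
$$F_{t+1}-F_t\ge\|\hat P_{T_{t+1}}(\gamma_{t+1})-\hat P_{T_{t+1}}(\gamma_t)\|_2^2+L_{T_{t+1}}(\gamma_{t+1})\ge\tfrac12L_{T_{t+1}}(\gamma_t).$$
The table $T_{t+1}$ is independent of $\gamma_t$. Summing and taking expectations over the tables,
$$\frac12\sum_{t=0}^mE\,L_k(\gamma_t)\le E\,F_{m+1}\le\mathrm{KL}(\gamma^\circ)+(m+1)L_k(\gamma^\circ).$$
The average of $\gamma_0,\dots,\gamma_m$ uses only the observed benchmarks. By convexity and Lemma 4, its risk is at most $2\log\kappa/(m+1)+8\kappa/n$. Finally, $m+1\ge d/k$, and $L_k\le2$ on $\mathcal W$. $\square$

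*Proof of Theorem 4.* The lower bound is Lemma 5.

The upper bound adapts the device of conditioning on a random number of variables (Montanari, 2008; Raghavendra and Tan, 2012), with calibration in place of conditioning. Fix the respondents, and let $F(S)$ be the minimum value in (5). It is non-negative and non-decreasing in $S$.

Let $T=(J_1,\dots,J_k)$ and $S'=S\cup T$. Repeated questions in $T$ do not change $L_T$. Lemma 3(b), the inequality $\Delta_{S'}\ge\Delta_S$, and the definition of $F$ give
$$\|\hat P_T(\gamma^{S'})-\hat P_T(\gamma^S)\|_2^2\le F(S')-F(S),\qquad L_T(\gamma^{S'})\le\frac{k\,F(S')}{d+1}.$$
Therefore
$$L_T(\gamma^S)\le2\{F(S')-F(S)\}+\frac{2k\,F(S')}{d+1}.\tag{11}$$

Draw one more question $B_{d+1}$ from $\nu'$. Define
$$f(t,r)=E\,F(S_t\cup\{J_1,\dots,J_r\}),\qquad\bar F=f(d+1,k).$$
Adding a question never decreases $F$, and $\nu'\ge\rho\nu$. So, for $t\le d$ and $r<k$,
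$$f(t+1,r)-f(t,r)\ge\rho\,\{f(t,r+1)-f(t,r)\}.$$
Summing over $t$ and $r$ gives $\sum_{t=0}^d\{f(t,k)-f(t,0)\}\le k\bar F/\rho$. Now average (11) over $S=S_0,\dots,S_d$ and use the convexity of $L_k$:
$$E\,L_k(\hat\gamma^{\rm ml})\le\frac{4k\bar F}{\rho(d+1)}\le\frac{4k}\rho\left\{\frac{\mathrm{KL}(\gamma^\circ)}{d+1}+E\,\Delta_{S_{d+1}\cup T}(\gamma^\circ)\right\}.$$

It remains to average over the respondents. Lemma 4 bounds the mean of $\mathrm{KL}(\gamma^\circ)$ by $\log\kappa$. The set $S_{d+1}\cup T$ is independent of the respondents and has at most $3d$ elements. A union bound over its subsets of each size $j$, together with Lemma 4, gives for $t>0$
$$\Pr\Big\{\Delta_{S_{d+1}\cup T}(\gamma^\circ)>\frac{20\Gamma}n\big(\log(6d)+t\big)\Big\}\le\sum_{j\ge1}4(3d)^j(6d)^{-j}e^{-jt}\le4e^{-t}.$$
Integrating this tail bounds the mean by $20\Gamma\{\log(6d)+\log4+1\}/n\le20\Gamma\log(66d)/n$. $\square$

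*Proof of Proposition 1.* (a) Take $k$ equally likely questions $U_1,\dots,U_k\in\{\pm1\}$, independent and uniform under $Q$. Let $P_\pm=(1\pm\frac12U_1\cdots U_k)Q$, each with design effect $5/4$. These two populations agree on all tables of order below $k$ and differ on the full table. The target contains all $k$ questions with probability $k!/k^k$, which does not depend on $d$.

(b) Write $M=2h+1$. Let $P$ be uniform on the binary vectors with $h$ or $h+1$ ones, and let $Z\in\{0,1\}$ be the number of ones minus $h$. Take $\pi\propto2^Z$, which gives design effect $9/8$. Every population share is $1/2$, and the unweighted error is $1/(6M)$.

Let $Y$ be the omitted answer, so that the other answers sum to $h+Z-Y$. Under $P$, the values $(1,0)$ and $(0,1)$ of $(Z,Y)$ each have probability $\alpha=h/(2M)$. The values $(0,0)$ and $(1,1)$ each have probability $\beta=(h+1)/(2M)$.

Multiply $Q$ by $2^{-1/2}$ for each benchmarked answer equal to one. The four masses, in the order above, become proportional to $\sqrt2\alpha$, $\sqrt2\alpha$, $\beta$ and $2\beta$. Then $Z-Y$ has mean zero, so by symmetry every benchmarked margin equals $1/2$. This distribution is therefore the raked one. Its error for $Y$ is
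$$\frac{\beta/2}{2\sqrt2\alpha+3\beta}\ge\frac1{4\sqrt2+6}>\frac1{12}.$$

(c) Let the $M$ answers be independent fair bits. Take $\pi$ proportional to $1$, $2$ or $4$ according as the number of ones is $0$, $1$ or $2$ modulo 3. This residue is asymptotically uniform, so the design effect tends to $49/36<2$ and the unweighted error tends to zero.

Given the other $M-1$ answers, the respondent share for the omitted question is $2/3$, $2/3$ or $1/5$, according to the residue of their sum. The post-stratified estimate therefore tends to $23/45$, an error of $1/90$.

(d) Use the examples in (b) and (c) with odd $M$, uniform $\nu$ and $d=\lceil M\log M\rceil$. As $M\to\infty$, the number of questions that are never drawn converges in distribution to a Poisson variable with mean one (Erdős and Rényi, 1961). So exactly one question is omitted with probability tending to $1/e$. That question is the target with probability $1/M\sim\log d/d$, and its error is bounded away from zero. $\square$
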